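# Central Path Curvature and Redundancy: The Exact Order for a Fixed Linear Program with a Unique Optimum

Claude

*Autonomous unpublished manuscript*

**Summary.** We fix a linear optimization problem over a full-dimensional polytope in $\mathbb R^n$ and ask how much total curvature its primal central path can acquire from redundant inequalities with arbitrary real coefficients. If the optimal solution is unique, then the largest total curvature attainable with $m$ inequalities has order $\sqrt m$ for $n=2$ and order $\sqrt{m\ln m}$ for every $n\ge3$. Here $m\to\infty$, and the constants depend on the problem. Both bounds hold for every such problem, and in particular for each Klee–Minty cube. Uniqueness is necessary: with several optimal solutions, the growth is at least linear in $m$.

**Key words:** Linear programming, central path, total curvature, redundant constraints, analytic center

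## 1 Introduction

Let $P\subset\mathbb R^n$, $n\ge2$, be a polytope with nonempty interior and $f$ facets, let $c\ne0$, and consider the problem of minimizing $c^Tx$ over $P$. A *description* of $P$ is a real system $Ax\ge b$, without zero rows, whose solution set is $P$. Denote its slacks by $S_1(x),\dots,S_m(x)$.

The analytic center $\chi$ maximizes $\sum_i\ln S_i$ over $P$. The central path consists of the maximizers of the same function over the sections $P\cap\{c^Tx=r\}$, where $r$ lies between the optimal value and $c^T\chi$. Its total curvature $K$ is the length of the curve traced by its unit tangent on the unit sphere.

The central path depends on the description, and redundant inequalities can bend it considerably. Deza, Nematollahi, Peyghami, and Terlaky [6] used them to lead the path past every vertex of the Klee–Minty cube. The number of inequalities needed was reduced to $O(n^34^n)$ in [7, 9] and to $O(n4^n)$ in [12]. Mut and Terlaky [11] derived nearly tight iteration bounds from such cubes. Deza, Terlaky, and Zinchenko [9] proved that a redundant cube can have $K\ge\frac1{2n}(8/5)^{n-2}$. They also constructed $m$-gons with $K$ of order $m$, and conjectured that $K=O(m)$ in general [8, 9].

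Allamigeon, Benchimol, Gaubert, and Joswig [1] disproved this conjecture by a family with $K$ exponential in $m$; see [2] for related iteration bounds. In the other direction, the work of Dedieu, Malajovich, and Shub [4], refined by De Loera, Sturmfels, and Vinzant [5], gives $K=O(m^n)$ for fixed $n$.

In all of these constructions the polytope changes as $m$ grows, so they do not tell how much curvature is due to redundancy alone. We therefore fix $P$ and $c$ and study
$$\Lambda(m):=\sup\{K:\ \text{descriptions of $P$ with at most $m$ inequalities}\}.$$
We know of no earlier estimate of this function beyond the algebraic bounds of [4, 5]. Our main result is that, **if the optimal solution is unique, then as $m\to\infty$**
$$\Lambda(m)=\begin{cases}\Theta(\sqrt m)&\text{for } n=2,\\[2pt] \Theta(\sqrt{m\ln m})&\text{for } n\ge3,\end{cases}\tag{1}$$
with constants depending only on $P$ and $c$. No assumption is made on nondegeneracy or on the bit-length of the data. If the optimal solution is not unique, we show that $\Lambda(m)\ge\pi\lfloor(m-f)/2\rfloor$. Thus $\Lambda$ is sublinear exactly when the optimum is unique.

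For the upper bound, we charge each constraint roughly the square root of its leverage score at the moment when it ceases to influence the path. These scores are summed by a determinant argument familiar from online algorithms [3]. Where many constraints act at once, we approximate the path by an algebraic curve of low degree and count its turns by Bézout's theorem, as in [4]. The lower bounds place the constraints at widely separated scales, a device also used in [1, 8].

Section 2 introduces coordinates adapted to the optimal vertex. Section 3 bounds the curvature accumulated while the optimality gap is halved, and Section 4 adds these bounds to prove the upper half of (1) (Corollary 2). Section 5 contains the lower half (Corollary 3) and the case of several optima (Proposition 7). Section 6 concludes.

## 2 The Central Path Seen from the Optimal Vertex

We write $X\lesssim Y$ or $X=O(Y)$ if $X\le CY$ with $C$ depending only on $P$ and $c$. For symmetric matrices, inequalities refer to the semidefinite order. The Euclidean norm is $|\cdot|$, and $\|v\|_H:=(v^THv)^{1/2}$.

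Similarities preserve total curvature, so we assume that the objective is $x_n$ and that the origin is an optimal vertex. Every description has an inequality for each facet, and we number these first. We use Farkas' lemma in the following form: an affine function that is nonnegative on a full-dimensional polytope is a nonnegative combination of the slacks of its facets. This includes the constant function 1.

Let $x$ maximize $\sum_i\ln S_i$ on the section $x_n=r$. Then $\sum_i\nabla S_i/S_i(x)=\nu e_n$ for some $\nu$, and hence
$$\sum_{i=1}^m\frac{S_i(w)}{S_i(x)}=m+\nu(w_n-r)\qquad\text{for all }w\in\mathbb R^n.\tag{2}$$
By concavity, $\nu\ge0$ when $r<\chi_n$. At $x=\chi$ we have $\nu=0$, so $S_i\le mS_i(\chi)$ on $P$. Farkas' lemma then gives
$$\chi_n\ge\frac1m\max_Px_n.\tag{3}$$

Until Section 5.3, the origin is the only optimal solution. After a dilation, all other vertices have $x_n\ge2$. Put
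$$d:=n-1,\qquad Q:=\{u\in\mathbb R^d:(u,1)\in P\}.$$
The polytope $P$ lies in the cone over $Q\times\{1\}$ and agrees with it for $x_n\le2$. The facets of $Q$ correspond to the facets of $P$ through the origin.

Fix an interior point $o$ of $Q$ and scale each inequality so that $S_i(o,1)=1$. The point $(o,1)$ is interior to $P$ and $S_i\ge0$ on $P$, so all coefficients of $S_i$ are $O(1)$. The functions $S_1,\dots,S_f$ no longer depend on the description.

Write $x=(u,1)/t$, so that $1/t$ is the optimality gap. With $\ell_i(u):=S_i(u,1)$, $a_i:=\nabla\ell_i$, and $\beta_i:=S_i(0)\ge0$, the scaled slacks are
$$s_i:=tS_i(x)=\ell_i(u)+\beta_i(t-1).$$
The central path becomes a smooth curve $u(t)\in Q$, $t>1/\chi_n$, satisfying
$$\sum_i\frac{a_i}{s_i}=0.\tag{4}$$
We divide the parameter range into *windows*
$$W_0:=(1/\chi_n,2],\qquad W_k:=[2^k,2^{k+1}],\quad k\ge1.$$
If $1/\chi_n\ge2$, then $W_0$ is empty, and we prolong the curve of section centers to all $t\ge2$. This can only increase $K$. Taking $w=(o,1)/t$ in (2) gives
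$$\sum_i\frac1{s_i}\le m\qquad\text{for }t\ge2.\tag{5}$$

A prime denotes differentiation in $t$. The tangent $x'$ is a negative multiple of $(p,1)$, where $p:=u-tu'$. Therefore
$$K\le\sum_{k\ge0}K(W_k),\qquad\text{where}\quad K(E):=\int_E\frac{|p'|}{\sqrt{1+|p|^2}}\,dt.\tag{6}$$

Along the path, define
$$H:=\sum_i\frac{a_ia_i^T}{s_i^2},\qquad \sigma_i:=\frac{a_i^TH^{-1}a_i}{s_i^2},\qquad z_i:=\frac{\beta_it}{s_i}=\frac{S_i(0)}{S_i(x)},\qquad \alpha:=\sum_iz_i\sqrt{\sigma_i}.$$
The facets through the origin have $s_i=\ell_i(u)\lesssim1$, and their gradients $a_i$ span $\mathbb R^d$. Hence $H\gtrsim I$. The leverage scores $\sigma_i$ lie in $[0,1]$ and sum to $d$. For $t\ge2$ we have $0\le z_i\le2$, and so $\alpha\le2\sqrt{dm}$.

For $k\ge1$, let $\alpha_k$ be the maximum of $\alpha$ on $W_k$, and let $\gamma_k\gtrsim1$ be the minimum on $W_k$ of the smallest eigenvalue of $H$.

**Proposition 1.** *For $k\ge1$ we have $K(W_k)\lesssim(\alpha_k+\alpha_k^2)/\sqrt{\gamma_k}$.*

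*Proof.* Differentiating (4) twice, with $s_i'=a_i^Tu'+\beta_i$, gives
$$tu'=-H^{-1}\sum_iz_i\frac{a_i}{s_i},\qquad t^2u''=2H^{-1}\sum_i\Big(\frac{ts_i'}{s_i}\Big)^2\frac{a_i}{s_i}.$$
The first identity implies
$$\|tu'\|_H\le\alpha,\qquad \frac{|t\,a_i^Tu'|}{s_i}\le\alpha\sqrt{\sigma_i}.\tag{7}$$
The second then gives
$$\|t^2u''\|_H\le2\sum_i\sqrt{\sigma_i}\,(z_i+\alpha\sqrt{\sigma_i})^2\le8\alpha+4d\alpha^2.$$
Since $p'=-tu''$, we get $|p'|\le(8\alpha_k+4d\alpha_k^2)/(t\sqrt{\gamma_k})$ on $W_k$. Integration proves the claim. □

## 3 Bounding the Curvature While the Gap Is Halved

The quadratic term in Proposition 1 is too large when $\alpha_k$ is large. We replace it by a power of $\ln\alpha_k$.

### 3.1 Arcs with Nearly Constant Slacks

**Proposition 2.** *Let $B\ge3$, and let $t_0$ be a parameter at which $\alpha\le B$ and $z_i\le B$ for all $i$. Then the set*
$$E:=\{t:\ |s_i(t)/s_i(t_0)-1|<1/4\ \text{ for all }i\}$$
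*satisfies $K(E)\lesssim(\ln B)^{2n}$.*

*Proof.* In this proof $H$ and $z_i$ are evaluated at $t_0$. Introduce
$$h:=H^{1/2}(u-u(t_0)),\qquad\theta:=\frac t{t_0}-1,\qquad\bar a_i:=\frac{H^{-1/2}a_i}{s_i(t_0)},\qquad\xi_i:=\bar a_i^Th+z_i\theta.$$
Then $s_i/s_i(t_0)=1+\xi_i$, and
$$\sum_i\bar a_i=0,\qquad\sum_i\bar a_i\bar a_i^T=I,\qquad|\bar a_i|\le1,\qquad\sum_iz_i|\bar a_i|\le B.\tag{8}$$
We regard $E$ as an open set of values of $\theta$, and denote differentiation in $\theta$ by a dot. By Farkas' lemma, $t$ is a fixed nonnegative combination of the $s_i$, so $|\theta|<1/4$ on $E$.

With $\varphi(\xi):=\xi/(1+\xi)$, equation (4) reads
$$\Psi(h,\theta):=\sum_i\bar a_i\varphi(\xi_i)=0.$$
Taking the inner product with $h$ and using (8) shows that $|h(\theta)|\le B$ on $E$. Moreover,
$$p=u(t_0)+H^{-1/2}\big(h-(1+\theta)\dot h\big).\tag{9}$$

*An algebraic approximation.* Let $\tilde\varphi$ be the Taylor polynomial of $\varphi$ at 0 of degree $D$, and put $\tilde\Psi:=\sum_i\bar a_i\tilde\varphi(\xi_i)$. On $[-1/2,1/2]$, the first three derivatives of $\varphi-\tilde\varphi$ are bounded by some $\eta\lesssim(2/3)^D$, and $|\varphi(\xi)-\tilde\varphi(\xi)|\le\eta|\xi|$. Choose $D\lesssim\ln B$ so that $\eta B^8$ is less than a sufficiently small constant.

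Let $\Omega$ be the convex set of all $(h,\theta)$ with $|\xi_i|<1/2$ for every $i$. For $j=1,2,3$ we have
$$\sum_i|\bar a_i|(|\bar a_i|+z_i)^j\le(d+B)(1+B)^{j-1}.$$
Hence, on $\Omega$, the derivatives of order $j$ of $\Psi$ are $O(B^j)$, and those of $\Psi-\tilde\Psi$ are $O(\eta B^j)$. The derivative of $\varphi$ is at least $4/9$ on $[-1/2,1/2]$, so the partial Jacobians $\Psi_h$ and $\tilde\Psi_h$ are at least $I/3$ on $\Omega$.

Fix $\theta\in E$. The closed ball of radius $1/4$ about $h(\theta)$ lies in the corresponding slice of $\Omega$, and
$$|\tilde\Psi(h(\theta),\theta)|\le\eta\sum_i|\bar a_i||\xi_i|\lesssim\eta B.$$
On this slice, $\tilde\Psi(\cdot,\theta)$ is the gradient of a $\frac13$-strongly convex function. It therefore has a unique zero $\tilde h(\theta)$ there, and $|\tilde h-h|\lesssim\eta B$. By the implicit function theorem, $\tilde h$ is smooth on $E$.

The first derivatives of $\Psi$ at $(h,\theta)$ and of $\tilde\Psi$ at $(\tilde h,\theta)$ differ by $O(\eta B^3)$, and the second derivatives differ by $O(\eta B^4)$. We insert this in
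$$\dot h=-\Psi_h^{-1}\Psi_\theta,\qquad\ddot h=-\Psi_h^{-1}\,\nabla^2\Psi\big[(\dot h,1),(\dot h,1)\big]$$
and in the same formulae for $\tilde h$. The first derivatives of $h$ and $\tilde h$ are then $O(B)$ and differ by $O(\eta B^4)$. Their second derivatives are $O(B^4)$ and differ by $O(\eta B^7)$.

Define $\tilde p$ by (9) with $\tilde h$ in place of $h$. Since $H\gtrsim I$, we have $|\tilde p|\lesssim B$. Written in the variable $\theta$, the integrands of (6) for $p$ and $\tilde p$ differ by $O(\eta B^8)$. Consequently,
$$K(E)\le1+\sum_{j=1}^d\int_E\frac{|\dot{\tilde p}_j|}{\sqrt{1+\tilde p_j^2}}\,d\theta=1+\sum_{j=1}^d\int_{\mathbb R}\frac{N_j(y)}{\sqrt{1+y^2}}\,dy,\tag{10}$$
where $N_j(y)$ is the number of $\theta\in E$ with $\tilde p_j(\theta)=y$. This number vanishes unless $|y|\lesssim B$.

*Counting.* By Sard's theorem it is enough to consider regular values $y$ of $\tilde p_j$. Each $\theta$ counted by $N_j(y)$ gives a solution $(h,v,\theta)=(\tilde h,\dot{\tilde h},\theta)$ of the square polynomial system
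$$\tilde\Psi(h,\theta)=0,\qquad\tilde\Psi_hv+\tilde\Psi_\theta=0,\qquad\big[u(t_0)+H^{-1/2}(h-(1+\theta)v)\big]_j=y.$$
This solution is nonsingular. Indeed, the first $2d$ equations have an invertible Jacobian in $(h,v)$, and the last has a nonzero derivative along the curve that they define. Bézout's theorem gives $N_j(y)\le2D^{2d}$. By (10), $K(E)\lesssim D^{2d}\ln B\lesssim(\ln B)^{2n}$. □

### 3.2 Bounding the Variation of the Slacks

**Proposition 3.** *Let $k\ge1$ and $t_1,t_2\in W_k$. Then $s_i(t_2)/s_i(t_1)\lesssim1+\alpha_k^2$ for $i=1,\dots,f$.*

*Proof.* For a facet that misses the origin, $\beta_i$ is a positive constant, and $t\lesssim s_i\lesssim t$. It remains to treat the facets with $\beta_i=0$. We bound both the ratio and its inverse, so we may assume $t_1<t_2$.

Put $\Delta_i:=a_i^T(u(t_2)-u(t_1))$ for $i=1,\dots,m$. Subtract the equations (4) at $t_1$ and $t_2$, and take the inner product with $u(t_2)-u(t_1)$. This gives
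$$\sum_i\frac{\Delta_i^2}{s_i(t_1)s_i(t_2)}=-(t_2-t_1)\sum_i\frac{\beta_i\Delta_i}{s_i(t_1)s_i(t_2)}.\tag{11}$$
The functions $\hat s_i(t):=\ell_i(u(t))+\beta_i(2^k-1)$ satisfy $\hat s_i\le s_i\le3\hat s_i$ on $W_k$. Therefore
$$\frac{|\Delta_i|}{s_i(t_1)s_i(t_2)}\le\left|\frac1{\hat s_i(t_1)}-\frac1{\hat s_i(t_2)}\right|\le9\int_{W_k}\frac{|a_i^Tu'|}{s_i^2}\,dt.$$
By (7), $\sum_i\beta_i|a_i^Tu'|/s_i^2\le\alpha^2/t^2$. So the right-hand side of (11) is at most
$$9\cdot2^k\int_{W_k}\frac{\alpha_k^2}{t^2}\,dt=\frac92\alpha_k^2.$$
If $\beta_i=0$, the $i$th term on the left equals $\rho+\rho^{-1}-2$, where $\rho=s_i(t_2)/s_i(t_1)$. The claim follows. □

**Corollary 1.** *If the optimal solution is unique, then for every description with $m$ inequalities,*
$$K(W_k)\lesssim(\ln m)^{f+2n}\qquad\text{for }k\ge0,\tag{12}$$
$$K(W_k)\lesssim\alpha_k\,\gamma_k^{-1/6}\qquad\text{for }k\ge1.\tag{13}$$

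*Proof.* Sort the parameters of a window into classes according to the integers $\lfloor\log_{5/4}s_i(t)\rfloor$, $i=1,\dots,f$. Every $s_i$ is a fixed nonnegative combination of $s_1,\dots,s_f$. Each class is therefore contained in the set $E$ of Proposition 2, with $t_0$ any of its elements.

For $k\ge1$, Proposition 3 shows that there are $O((\ln(3+\alpha_k))^f)$ classes. Proposition 2 with $B=3+\alpha_k$ gives
$$K(W_k)\lesssim(\ln(3+\alpha_k))^{f+2n}.\tag{14}$$
Since $\alpha_k\le2\sqrt{dm}$, this proves (12) for $k\ge1$.

On $W_0$ we have $r=1/t\ge1/2$ and $\nu\ge0$. Taking $w=0$ in (2) gives $\sum_iz_i=m-\nu r$. Thus $\nu r$, $\alpha$, and all $z_i$ are at most $m$. Taking $w=(o,1)$ gives $\sum_i1/S_i(x)\le2m$, so $1/m\lesssim s_i\lesssim1$. There are $O((\ln m)^f)$ classes, and Proposition 2 applies to each with $B=m$. This proves (12) for $k=0$.

If $\alpha_k\le1$, then (13) follows from Proposition 1. If $\alpha_k>1$, then Proposition 1 gives $K(W_k)\lesssim\alpha_k^2\gamma_k^{-1/2}$, and (14) gives $K(W_k)\lesssim\alpha_k^{1/2}$. The geometric mean of these bounds, with weights $1/3$ and $2/3$, is (13). □

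*Remark 1.* In the cubes of [9], half of the $2^n$ vertices are visited before the gap is halved, and $2^n$ is within logarithmic factors of $\sqrt m$. By (12), a fixed problem with a unique optimum admits only polylogarithmic curvature on such an arc.

## 4 Summing over All Halvings of the Gap

Let $k_i$ be the integer with $2^{-k_i}\le\beta_i<2^{1-k_i}$, and put $k_i:=\infty$ if $\beta_i=0$. For $t\in W_k$, $k\ge1$, we have
$$\tfrac12\big(\ell_i(u)+2^{k-k_i}\big)\le s_i\le4\big(\ell_i(u)+2^{k-k_i}\big),\qquad\beta_it\le4\cdot2^{k-k_i}.\tag{15}$$
Well after the window $W_{k_i}$, the $i$th slack is nearly constant on the sections. The constraints that have not yet reached this stage are recorded by
$$G_k:=I+\sum_{i:\,k_i\ge k}a_ia_i^T,\qquad k\in\mathbb Z.$$
These matrices decrease with $k$, and $\operatorname{tr}G_k\lesssim m$. From (15) and $H\gtrsim I$ we obtain
$$H\gtrsim G_k\quad\text{on }W_k,\ k\ge1.\tag{16}$$

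Put $L:=\lceil\log_2m\rceil$, and call $k\ge1$ *calm* if $\det G_{k-L}\le2\det G_k$. The eigenvalues of $G_k^{-1}G_{k-L}$ are at least 1, so a calm $k$ satisfies $G_{k-L}\le2G_k$. Since $1\le\det G_k\lesssim m^d$, each residue class modulo $L$ contains $O(\ln m)$ indices that are not calm. Altogether, only $O(\ln^2m)$ indices are not calm.

### 4.1 Bounding $\sum\alpha_k$

We use the following standard estimate; compare [3, Theorem 2.2].

**Lemma 1.** *Let $v_i\in\mathbb R^d$, $i\in\mathcal I$, be finitely many vectors with integer labels $k_i$, and let $M_i:=I+\sum_{l\in\mathcal I,\ k_l\ge k_i}v_lv_l^T$. Then*
$$\sum_{i\in\mathcal I}v_i^TM_i^{-1}v_i\le d\ln\Big(1+\sum_{i\in\mathcal I}|v_i|^2\Big).$$

*Proof.* Number the vectors by decreasing label and put $V_i:=I+\sum_{l\le i}v_lv_l^T\le M_i$. Then
$$v_i^TM_i^{-1}v_i\le v_i^TV_i^{-1}v_i=1-\frac{\det V_{i-1}}{\det V_i}\le\ln\frac{\det V_i}{\det V_{i-1}}.$$
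The sum telescopes, and the eigenvalues of the last $V_i$ are at most $1+\sum_l|v_l|^2$. □

The lemma cannot be applied to the $\sigma_i$ directly. The vectors $a_i/s_i$ move with the path and become long near the boundary of $Q$. Inequality (5) limits how many of them can be long.

**Proposition 4.** *Let $\Gamma\ge2$, and let $\mathcal K$ be the set of calm $k$ with $\operatorname{tr}G_k\le\Gamma$. Then*
$$\sum_{k\in\mathcal K}\alpha_k\lesssim\sqrt{m\ln\Gamma}.$$

*Proof.* Choose $t_k\in W_k$ with $\alpha(t_k)=\alpha_k$, and write $z_{ik},\sigma_{ik}$ for the values at $t_k$. We must sum $z_{ik}\sqrt{\sigma_{ik}}$ over the pairs $(i,k)$ with $k\in\mathcal K$ and $k_i<\infty$. We group the pairs by the difference $k-k_i$.

*Pairs with $k=k_i+j$, $j\ge1$.* By (15) and (16),
$$z_{ik}\sqrt{\sigma_{ik}}\lesssim2^{-j}\big(a_i^TG_k^{-1}a_i\big)^{1/2}.$$
All pairs with $j>L$ together contribute $O(m2^{-L})=O(1)$.

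If $j\le L$, calmness gives $G_{k_i}\le2G_k$. We may then replace $G_k$ by $G_{k_i}$ in the last display, and $i$ belongs to
$$\mathcal I:=\{i:\ k_i<\infty,\ \operatorname{tr}G_{k_i}\le2\Gamma\}.$$
Considering the smallest label in $\mathcal I$ shows that $\sum_{i\in\mathcal I}|a_i|^2\le2\Gamma$. Lemma 1 gives $\sum_{i\in\mathcal I}a_i^TG_{k_i}^{-1}a_i\lesssim\ln\Gamma$. By the Cauchy–Schwarz inequality, the pairs with a given $j\le L$ contribute $O(2^{-j}\sqrt{m\ln\Gamma})$. This is summable in $j$.

*Pairs with $k=k_i-j$, $j\ge0$.* Fix $j$ and put $\delta:=2^{-j}$. Sort the indices $k\in\mathcal K$ into classes according to the integers
$$\big\lfloor\log_2\big(q(u(t_k))+\delta\big)\big\rfloor,$$
where $q$ runs over the facet slacks of $Q$, normalized by $q(o)=1$. There are $O((j+1)^f)$ classes.

Fix a class $\mathcal C$ with smallest element $k^*$, and put
$$w_i:=\ell_i(u(t_{k^*}))+\delta,\qquad\mathcal I:=\{i:\ k_i-j\in\mathcal C\}.$$
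Since $\ell_i(o)=1$, each $\ell_i$ is a convex combination of the functions $q$. Hence $\ell_i(u(t_k))+\delta$ is within a factor 2 of $w_i$ for all $k\in\mathcal C$. For these $k$, (15) gives
$$s_i(t_k)\le8w_i\ \text{ if }k_i\ge k+j,\qquad s_i(t_k)\ge w_i/4\ \text{ if }k_i=k+j.\tag{17}$$

Every $i\in\mathcal I$ has $k_i\ge k^*+j$. So (5), applied at the single parameter $t_{k^*}$, yields $\sum_{i\in\mathcal I}1/w_i\le8m$. By (15) and (17), $z_{i,k_i-j}\le16\delta/w_i$. As all $z_{ik}\le2$, we get
$$\sum_{i\in\mathcal I}z_{i,k_i-j}^2\lesssim\delta m.\tag{18}$$

Next apply Lemma 1 to the vectors $v_i:=a_i/w_i$, $i\in\mathcal I$. For $k=k_i-j$, the first part of (17) and $H\gtrsim I$ give $H(t_k)\gtrsim M_i$. The second part then gives $\sigma_{ik}\lesssim v_i^TM_i^{-1}v_i$. Also,
$$\sum_{i\in\mathcal I}|v_i|^2\le\delta^{-2}\operatorname{tr}G_{k^*}\le4^j\Gamma.$$
It follows that
$$\sum_{i\in\mathcal I}\sigma_{i,k_i-j}\lesssim(j+1)\ln\Gamma.\tag{19}$$

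By (18), (19), and the Cauchy–Schwarz inequality, the class $\mathcal C$ contributes $O\big(\sqrt{2^{-j}(j+1)\,m\ln\Gamma}\big)$. We sum over the classes and over $j$. The series $\sum_j(j+1)^{f+1/2}2^{-j/2}$ converges, which completes the proof. □

### 4.2 The Upper Bound

**Corollary 2.** *If the optimal solution is unique, then $\Lambda(m)\lesssim\sqrt{m\ln m}$. If moreover $n=2$, then $\Lambda(m)\lesssim\sqrt m$.*

*Proof.* Both bounds increase with $m$, so consider a description with exactly $m$ inequalities. By (12), the window $W_0$ and the windows whose index is not calm contribute $O((\ln m)^{f+2n+2})=O(\sqrt m)$ to (6).

A calm window contributes $O(\alpha_k)$ by (13). Proposition 4, with $\Gamma$ a large constant multiple of $m$, gives the first bound.

If $n=2$, then $G_k$ is a number, and $\gamma_k\gtrsim G_k$ by (16). For $l\ge1$, apply (13) and Proposition 4 to the calm $k$ with $2^{l-1}\le G_k<2^l$. They contribute $O(2^{-l/6}\sqrt{ml})$, and the sum over $l$ is $O(\sqrt m)$. □

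## 5 Redundant Constraints That Bend the Central Path

We use the fact that the total curvature of a smooth arc is at least the sum of the exterior angles of any polygonal line inscribed in it; see [10] and [1, Section 5].

### 5.1 Moving the Analytic Center of $Q$

A *list* is a sequence $\omega_1,\dots,\omega_M$ of nonzero affine functions that are nonnegative on $Q$. Let $F_0:=-\sum_q\ln q$, summed over the facet slacks of $Q$. Let $u^k$ be the minimizer of $F_k:=F_0-\sum_{i\le k}\ln\omega_i$. The *travel* of the list is $\sum_{k=1}^M|u^k-u^{k-1}|$.

**Proposition 5.** *Every list of length $M$ has travel $O(\Lambda(f+M))$.*

*Proof.* For small $\varepsilon>0$, add to the facet inequalities of $P$ the inequalities
$$x_n\,\omega_i\Big(\frac{x_1}{x_n},\dots,\frac{x_{n-1}}{x_n}\Big)+\varepsilon^{2(M-i)+2}\ge0,\qquad i=1,\dots,M.$$
The first term is a linear form that is nonnegative on $P$, so these inequalities are redundant. Put $r_k:=\varepsilon^{2(M-k)+1}$ for $k=-1,0,\dots,M$. By (3), the central path has a point $x^k$ at each level $r_k$.

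Fix $k\ge0$ and parametrize this level by $r_k(u,1)$, $u\in Q$. As $\varepsilon\to0$, the slacks, divided by suitable positive numbers, converge uniformly on $Q$:

- the facets through the origin give the functions $q$;
- the new inequalities with $i\le k$ give $\omega_i$;
- all remaining inequalities give 1.

The product of the limits has the unique maximizer $u^k$. Hence $x^k/r_k\to(u^k,1)$.

Since $r_{k-1}/r_k\to0$, the direction of $x^k-x^{k-1}$ tends to that of $(u^k,1)$. The polygonal line $x^M,\dots,x^0,x^{-1}$ is inscribed in the path. Therefore $\Lambda(f+M)$ is at least the sum of the angles between $(u^k,1)$ and $(u^{k-1},1)$, $k=1,\dots,M$. As $Q$ is bounded, the $k$th angle is $\gtrsim|u^k-u^{k-1}|$. □

Most of the functions in our lists come in pairs. The first of a pair displaces the center, and the second restores it.

**Lemma 2.** *Let $H$ be the Hessian of $F_k$ at $u^k$. Suppose that the functions $\omega_\pm(u):=1\pm a^T(u-u^k)$ are nonnegative on $Q$, and that $\lambda^2:=a^TH^{-1}a\le1/16$. If $\omega_{k+1}=\omega_+$ and $\omega_{k+2}=\omega_-$, then*
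$$u^{k+2}=u^k,\qquad|u^{k+1}-u^k|\ge\tfrac12|H^{-1}a|-O(\lambda^2).$$

*Proof.* The gradients of $\ln\omega_+$ and $\ln\omega_-$ cancel at $u^k$, which proves the equality.

At $u^k$, the self-concordant function $F_{k+1}$ has gradient $-a$ and Hessian $H+aa^T$. Its Newton step is $H^{-1}a/(1+\lambda^2)$, of local norm at most $\lambda\le1/4$. By [13, Theorem 2.2.5], the minimizer is within $3\lambda^2/(1-\lambda)^3$ of the Newton iterate, in the local norm at $u^k$. The facets of $Q$ ensure $H\gtrsim I$, so the Euclidean error is $O(\lambda^2)$. □

### 5.2 An Explicit Construction

**Proposition 6.** *For all large $m$ there is a list of length at most $m-f$ whose travel is $\gtrsim\sqrt m$ if $d=1$, and $\gtrsim\sqrt{m\ln m}$ if $d\ge2$.*

*Proof.* For $d=1$, take $N:=\lfloor(m-f)/2\rfloor$ pairs $1\pm(u-u^0)/\sqrt N$. The Hessian at $u^0$ increases by only 2 in total. By Lemma 2, each pair has travel $\gtrsim1/\sqrt N$, so the list has travel $\gtrsim\sqrt N$.

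Let $d\ge2$. We obtain travel of order $\sqrt N$ at each of about $\ln m$ points, using $N$ pairs at each.

Choose orthonormal coordinates in $\mathbb R^d$ such that $u_1\ge0$ defines a facet of $Q$ and the origin lies in the relative interior of that facet. Let $\Delta$ be the diameter of $Q$. Put
$$J:=\Big\lfloor\frac{\log_2m}{16}\Big\rfloor,\qquad N:=\Big\lfloor\frac m{4J}\Big\rfloor,$$
so that $N\ge2^{15J}$ for large $m$. For $j=1,\dots,J$, put
$$\rho_j:=2^{j-2J},\qquad y^j:=\rho_je_1,\qquad R_j:=\frac{4^j}{\rho_j}=2^{j+2J}.$$
The points $y^j$ lie within $2^{-J}$ of the origin. They are therefore interior to $Q$, and the other facets contribute $O(1)$ to the gradient and Hessian of the barrier at them.

The list has $J$ stages. Stage $j$ appends, in this order:

- **(a)** $16^j$ copies of $u_1+\rho_j\big(1+4^{-j}u_2/\Delta\big)$;
- **(b)** $N$ copies of $1+g_j^T(u-y^j)/N$, where $g_j$ is the gradient at $y^j$ of the barrier built so far;
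- **(c)** $N$ pairs $1\pm R_j(u_1-\rho_j)/\sqrt N$.

Step (a) couples $u_2$ to $u_1$. Step (b) cancels the gradient at $y^j$, so it moves the center exactly to $y^j$. Step (c) produces the travel. The length of the list is at most $3NJ+2\cdot16^J\le m-f$.

*Validity.* The functions in (a) are positive on $Q$. Since $R_j\le2^{3J}$, those in (c) take values in $[1/2,3/2]$ on $Q$. We show by induction on $j$ that the same holds for (b).

The facets and the functions of type (a) contribute $O(16^j/\rho_j)=O(2^{5J})$ to $g_j$. The pairs of a stage $i<j$ add $-N\ln\big(1-R_i^2(u_1-\rho_i)^2/N\big)$ to the barrier. Together they contribute $O(\rho_j\sum_{i<j}R_i^2)=O(2^{5J})$ to $g_j$. By the induction hypothesis, step (b) of stage $i$ contributes at most $2|g_i|$. Thus
$$|g_j|\le O(2^{5J})+2\sum_{i<j}|g_i|.$$
This gives $|g_j|\lesssim3^j2^{5J}$, and so $|g_j|\le2^{7J}$ for large $m$. Hence $|g_j|\Delta/N\le1/2$, which completes the induction. Moreover, all functions of type (b) together contribute at most $4J\,2^{14J}/N=O(1)$ to the norm of the Hessian, anywhere in $Q$.

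*The Hessian.* Let $H$ be the Hessian at $y^j$ just before one of the pairs of stage $j$. Let $\hat H$ be the submatrix obtained by deleting its first row and column. Step (a) of a stage $i\le j$ affects only the first two coordinates. It contributes
$$\frac{16^i}{(\rho_i+\rho_j)^2}\ \text{ to }H_{11},\qquad\frac{4^i\rho_i}{\Delta(\rho_i+\rho_j)^2}\ \text{ to }H_{21},\qquad\frac{\rho_i^2}{\Delta^2(\rho_i+\rho_j)^2}\ \text{ to }H_{22}.$$
The facet $u_1\ge0$ and the pairs affect only $H_{11}$, to which they add at most $\rho_j^{-2}+8\sum_{i\le j}R_i^2$. We sum the geometric series, and in $H_{21}$ we discard the positive terms with $i<j$. This yields
$$H_{11}\lesssim R_j^2,\qquad H_{21}\ge\frac{R_j}{4\Delta}-O(1)\gtrsim R_j,\qquad\|\hat H\|\lesssim1.\tag{20}$$

*The travel.* Write $H^{-1}e_1=(\tau,w)$ with $w\in\mathbb R^{d-1}$. Then $\tau\ge1/H_{11}\gtrsim R_j^{-2}$. The second row of the system $H(\tau,w)=e_1$ and (20) give $|w|\gtrsim R_j\tau$. Since $H\gtrsim I$, we also have
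$$\tau=\|(\tau,w)\|_H^2\gtrsim|w|^2\gtrsim R_j^2\tau^2.$$
Consequently $\tau\lesssim R_j^{-2}$ and $|w|\gtrsim R_j^{-1}$.

Apply Lemma 2 with $a=R_je_1/\sqrt N$. We have $\lambda^2=R_j^2\tau/N\lesssim1/N$ and $|H^{-1}a|\gtrsim1/\sqrt N$. So each of the $JN$ pairs has travel $\gtrsim1/\sqrt N$. The total is $\gtrsim J\sqrt N\gtrsim\sqrt{m\ln m}$. □

Propositions 5 and 6 give the lower bounds that match Corollary 2.

**Corollary 3.** *If the optimal solution is unique, then for all large $m$ we have $\Lambda(m)\gtrsim\sqrt m$ when $n=2$, and $\Lambda(m)\gtrsim\sqrt{m\ln m}$ when $n\ge3$. Hence (1) holds.*

*Remark 2.* Any full-dimensional polytope $Q\subset\mathbb R^d$ arises as above from the pyramid with apex 0 and base $2Q\times\{2\}$. So Corollary 2 and Propositions 5 and 6 also determine how far the analytic center of a fixed polytope can travel when $M$ redundant inequalities are appended, one at a time, to its facet inequalities. The largest travel has order $\sqrt M$ for $d=1$ and $\sqrt{M\ln M}$ for $d\ge2$.

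### 5.3 Several Optimal Solutions

**Proposition 7.** *If the optimal solution is not unique, then $\Lambda(m)\ge\pi\lfloor(m-f)/2\rfloor$ for all $m\ge f$.*

*Proof.* The central path converges to the analytic center of the optimal face. This is the point of the face that maximizes the product of those slacks that do not vanish identically on it [14, Theorem I.30]. Let $x^0$ be this point for the description by facets.

Choose $a\ne0$ parallel to the optimal face, so short that $|a^T(x-x^0)|<1$ on $P$. Add successively the redundant inequalities
$$x_n+\varepsilon_k\big(1+(-1)^ka^T(x-x^0)\big)\ge0,\qquad k=1,\dots,m-f,$$
with $\varepsilon_k>0$. Since $x_n=0$ on the optimal face, the endpoint $x^k$ of the central path after $k$ additions does not depend on the $\varepsilon_i$. Computing the gradient along the face at $x^0$ shows that $x^k=x^0$ for even $k$ and $x^k\ne x^0$ for odd $k$.

Fix $\eta>0$. Choose a level $r_0<\frac1m\max_Px_n$ whose center, for the description by facets, is at distance less than $\eta$ from $x^0$. Suppose that after $k-1$ additions the centers of the levels $r_0>\dots>r_{k-1}>0$ are at distance less than $\eta$ from $x^0,\dots,x^{k-1}$, respectively. As $\varepsilon_k\to0$, the new slack tends uniformly to a positive constant on each of these levels. So the strict distance bounds persist for small $\varepsilon_k$. Fix such an $\varepsilon_k$, and then choose $r_k<r_{k-1}$ whose center is at distance less than $\eta$ from $x^k$.

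By (3), all of these centers lie on the final central path. As $\eta\to0$, the polygonal line through them tends to $x^0,x^1,x^0,x^3,x^0,\dots$. This line has exterior angle $\pi$ at each of its $\lfloor(m-f)/2\rfloor$ interior vertices of odd index. □

## 6 Conclusions

For a fixed linear optimization problem over a full-dimensional polytope with a unique optimum, we have determined the order of the largest total curvature that redundancy can produce. It is $\sqrt m$ in the plane and $\sqrt{m\ln m}$ in every higher dimension; see Corollaries 2 and 3. Equivalently, for a fixed Klee–Minty cube of dimension at least three, total curvature $K$ costs $\Theta(K^2/\ln K)$ inequalities as $K\to\infty$.

The constants depend on $P$ and $c$, and by [1] no bound of this order holds uniformly over all problems. We have not tried to optimize the dependence, and our estimates give no useful information when $n$ grows with $m$, as it does in [9].

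When the optimum is not unique, Proposition 7 gives linear growth from below, but we have no matching upper bound. It remains open whether $\Lambda(m)=O(m)$ in that case, that is, whether the conjecture of [8, 9] holds for every fixed problem once the constant may depend on the problem.
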